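# Active Learning for Activity Classification with Near-Optimal Regret on Every Context Arrival Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**—A wireless health system must choose an activity classifier for each user context, and it learns how well the choice performed only by paying for a label. Xu, Song, van der Schaar, Xu and Pottie bounded the regret of this contextual bandit problem for two extreme context arrival processes. We treat every arrival sequence, and we compare with the minimax regret of a learner that is told the sequence in advance. Our first algorithm runs in polynomial time. For $\alpha$-Hölder rewards in dimension $d$, it is within a factor $O(d^\alpha)$ of this benchmark, whatever the horizon $T$, the number of classifiers $K$ and the labeling cost. We then remove the dependence on dimension. In an arbitrary metric space, a rate–distortion quantity determines the benchmark up to a factor $O(K)$, and a second online algorithm is within a factor $O(K\cdot15^{\log^*T})$ of it. For fixed $K$, this factor grows more slowly than any fixed iterate of the logarithm. An example shows that the usual covering-number bounds do not have this accuracy.

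**Index Terms**—Activity classification, contextual bandits, active learning, minimax regret, metric spaces, rate–distortion.

## I. INTRODUCTION

Remote activity monitoring relies on classifiers whose accuracy and energy use vary from one user to another. The system has to find a good classifier for each user while it operates, and each true label takes effort from a patient or a clinician. Xu et al. [1] modeled this task as a contextual bandit with $\alpha$-Hölder rewards on $[0,1]^d$. Their main theorem gives regret $O(T^{(d+\alpha)/(d+1.5\alpha)})$ for evenly spread contexts and $O(T^{2/3})$ for contexts confined to a small cube. They obtain the same orders when labels are costly.

Better exponents are known for free labels [2], [3], [4], but three difficulties remain. 1) User populations may contain clusters of many sizes, and a rate that is optimal for the worst sequence can be far from optimal for the sequence that occurs. 2) The right label budget depends on that sequence, which is not known in advance. 3) Contexts may have many attributes, so a guarantee of optimality should not deteriorate with the dimension.

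We address these difficulties by comparing with $R^*$, the smallest worst-case regret achievable by an algorithm designed for the given arrival sequence. First, we give an online algorithm whose regret is bounded by an explicit sum of local radii. This sum is $O(d^\alpha)R^*$ for every sequence, every $K$ and every labeling cost (Theorem 1). Second, we determine $R^*$ up to a factor $O(K)$ in every metric space. Third, we give an online algorithm with regret $O(K\cdot15^{\log^*T})R^*$ in every metric space. The last two statements form Theorem 2, our main result.

The second algorithm is not computationally efficient, and we do not know whether its factors $K$ and $15^{\log^*T}$ are necessary.

Section II reviews earlier work, and Section III states the model. Sections IV and V present the two algorithms and their guarantees. Section VI compares the bounds on specific sequences, and Section VII concludes. The theorems are proved in the appendices.

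## II. RELATED WORKS

### A. Contextual bandits with similarity information

For free labels, the worst-case exponent $(d+\alpha)/(d+2\alpha)$ is known [2], [3], [4]. The closest work to ours is Slivkins's contextual zooming [3], which exploits both benign arrivals and benign rewards. Its bounds use packing numbers, and they are matched by constructing hard instances for a given space and a given value of the bound. Other methods adapt to the intrinsic dimension of the contexts [5] or to covariate shift [6]. In contrast, our lower bounds hold for each individual arrival sequence. We take the worst case over rewards and do not study margin conditions.

### B. Learning with costly labels

Requesting labels at random is a standard technique of label-efficient prediction [7]. Without contexts, paid observations lead to regret of order $T^{2/3}$ [8], [9]. Song and Xu [10] recover the free-label exponent with contexts by assuming that a label becomes cheaper as the learner's confidence interval shrinks. Here, as in [1], there is no such discount.

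### C. Design-dependent complexity and proof techniques

Radii that balance bias against local sample size are familiar in regression [11] and resemble the Mettu–Plaxton radii of facility location [12]. Entropy characterizations of minimax risk are classical [13] and have been studied for Lipschitz functions in high dimension [14]. Rate–distortion quantities have been used to bound Bayesian regret [15]. Learning with inputs known in advance is called transductive, and [16] compares it with online regression in the worst case over inputs.

Our proofs borrow several ideas: random ball partitions [17], online matching with extra server capacity [18], conditioning until a sum of marginal entropies stops decreasing [19], and the passage from expansion to exponential concentration [20]. The recursion in Lemma 8 is modeled on deterministic coin tossing [21] and on algorithms for the private interior point problem [22]. We use Tsallis-INF [23] and EXP4 [24] as subroutines.

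## III. SYSTEM MODEL

### A. Activity Classification Module

There are $K\ge2$ classifiers and a metric space of contexts $(\Theta,D)$. An arbitrary sequence $\theta^1,\dots,\theta^T$ is fixed in advance. In slot $t$, the algorithm sees $\theta^t$, selects a classifier $f^t$, and chooses $\tau^t\in\{0,1\}$. If $\tau^t=1$, it pays $\delta\ge0$ and observes the reward of $f^t$. Otherwise it observes nothing.

Rewards lie in $[0,1]$ and are independent across slots. The mean reward of $f$ in context $\theta$ is $\mu_\theta(f)$. The algorithm knows $D$ and $\delta$.

**Assumption.** (Lipschitz) For all $f,\theta,\theta'$, we have $|\mu_\theta(f)-\mu_{\theta'}(f)|\le D(\theta,\theta')$.

The *Hölder model* of [1] is the case $\Theta\subseteq\mathbb R^d$ and $D(\theta,\theta')=L\|\theta-\theta'\|^\alpha$. We allow any norm and any $0<\alpha\le1$. A larger exponent would force constant means on a cube.

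### B. Learning Regret and Benchmark

The regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\max_f\mu_{\theta^t}(f)-\mu_{\theta^t}(f^t)+\delta\tau^t\Big].$$

Our benchmark is

$$R^*=R^*(\theta^1,\dots,\theta^T)=\inf\ \sup\ \mathrm{Reg}(T).$$

The infimum is over algorithms that know $T$ and the entire sequence. The supremum is over reward distributions satisfying the Assumption. Our online algorithms know neither $T$ nor the future contexts.

### C. Notation

We identify requests with their slots in $[T]=\{1,\dots,T\}$. We write $D(s,t)=D(\theta^s,\theta^t)$ and $\mathcal B(t,r)=\{s\in[T]:D(s,t)\le r\}$. Define

$$q(r)=\frac r{r+\delta},\qquad w(r)=\frac1{r^2q(r)}=\frac1{r^2}+\frac\delta{r^3}.$$

Buying labels at rate $q(r)$ costs at most $r$ per request. At this rate, about $w(r)$ requests suffice to estimate one mean to accuracy $r$. For each *level* $l\ge0$, put $r_l=4^{-l}$, $q_l=q(r_l)$ and $w_l=w(r_l)$.

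Information is measured in nats. The symbols $c,C$ denote positive absolute constants that may change from line to line. Finally, $\log^*T$ is the number of applications of $\log_2$ needed to reduce $T$ to at most $1$.

## IV. PERSONALIZED ACTIVITY CLASSIFICATION FOR ARBITRARY ARRIVALS

The first algorithm starts learning at a finer level wherever enough requests have accumulated to justify the expense.

### A. Algorithm Description

The algorithm uses three notions.

- **Center.** A level-$l$ center is a past request that may serve later requests within distance $r_l$.
- **Rejected set.** The set $X_l$ contains the requests that were not served at level $l$ or at any finer level.
- **Local learner.** Each level-$l$ center runs its own copy of Tsallis-INF. It draws a classifier from the current distribution, independently buys the label with probability $q_l$, and updates only when it buys the label.

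**Algorithm 1** Online Active Learning with Local Centers

For each slot $t$:

1. Let $l$ be the largest level that has a center within distance $r_l$ of $t$. Put $l=-1$ if there is none.
2. Serve $t$ with the learner of such a center. If $l=-1$, select any classifier and buy no label.
3. For every $j>l$, add $t$ to $X_j$. If at least $Kw_j$ members of $X_j$ are within distance $r_j/2$ of $t$, make $t$ a level-$j$ center.

A level with $Kw_j>t$ has no centers and has $X_j=[t]$, so it need not be stored. The algorithm therefore runs in polynomial time.

### B. Learning Regret Analysis

**Definition.** The *local radius* of request $t$ and the *total radius* of the sequence are

$$\rho_t=\min\Big\{1,\ \inf\{r>0:|\mathcal B(t,r)|\ge Kw(r)\}\Big\},\qquad \Gamma=\sum_{t=1}^T\rho_t .$$

**Theorem 1.** *For every $K\ge2$, every $\delta\ge0$ and every arrival sequence:*

*(i) In any metric space, Algorithm 1 has $\mathrm{Reg}(T)\le C\,\Gamma$.*

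*(ii) In the Hölder model, $R^*\ge c\,d^{-\alpha}\Gamma$. Hence Algorithm 1 has $\mathrm{Reg}(T)\le Cd^\alpha R^*$.*

*Proof:* See Appendix A.

In fixed dimension, one algorithm is thus optimal up to a constant on all sequences at once. Some dependence on $d$ is unavoidable in the comparison of $\Gamma$ with $R^*$, as Section VI-B shows. A dimension-free result needs a different measure of difficulty.

## V. PERSONALIZED ACTIVITY CLASSIFICATION IN ARBITRARY DIMENSION

In high dimension, every Lipschitz function may be nearly constant on most of a set whose points are far apart. Such a set is easy to learn although its local radii are large. We therefore measure how much information is needed to describe good decisions on a set.

### A. Description Cost and Hard Sets

A level-$l$ *pattern* on $H\subseteq[T]$ is a pair $\chi=(A^+,A^-)$ of subsets of $H$ such that $D(x,y)>r_l$ for all $x\in A^+$ and $y\in A^-$. For a *guess* $\sigma\in\{-1,+1\}^H$, let

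$$\mathrm{err}(\chi,\sigma)=|\{x\in A^+:\sigma(x)=-1\}|+|\{x\in A^-:\sigma(x)=+1\}|.$$

For a random pattern $\chi$, define

$$\mathcal L_l(\chi)=\min_{P_{\sigma\mid\chi}}\big\{\mathbb E\,\mathrm{err}(\chi,\sigma)+w_l\,I(\chi;\sigma)\big\},$$

where $I$ denotes mutual information. Let $h_l(H)$ be the maximum of $\mathcal L_l(\chi)$ over all laws of level-$l$ patterns on $H$.

**Definition.** A set $H$ is *hard* at level $l$ if $h_l(H)\ge|H|/64$. Let $n_l$ be the largest size of such a subset of $[T]$, and put

$$\Psi=\sum_{l\ge0}r_l\,n_l .$$

The quantity $\Psi$ depends only on $\delta$ and the multiset of contexts.

### B. Algorithm Description

The second algorithm replaces centers by sets of past requests.

- **Pool.** Each level keeps a pool of rejected requests. Between slots, every subset of the pool is hard.
- **Batch.** A level-$l$ batch is an inclusion-minimal set that is not hard at level $l$. Each batch has one EXP4 learner, specified in Lemma 7, which buys labels with probability $q_l$.
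- **Server.** Each member of a batch is a server. A request assigned to it is presented to the batch's learner as if it had the server's context. A server closes after eight assignments.
- **Epoch.** Epoch $i$ lasts $T_i$ slots, where $T_0=3$ and $T_{i+1}=2^{T_i}-1$. Each epoch starts with empty pools and no servers.

**Algorithm 2** Online Active Learning with Minimal Batches

For each slot $t$ of epoch $i$:

1. Let $l$ be the largest level that has an open server within distance $5^ir_l$ of $t$. Put $l=-1$ if there is none.
2. Assign $t$ to such a server. If $l=-1$, select any classifier and buy no label.
3. For every $j>l$, add $t$ to the level-$j$ pool. If the pool now contains a batch, remove one and open its servers.

A batch found in step 3 must contain $t$, so its removal restores the pool's invariant. By Lemma 4(c), levels with $w_j\ge t$ have no batches and need not be stored.

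### C. Learning Regret

**Theorem 2.** *For every metric space, every $K\ge2$, every $\delta\ge0$ and every arrival sequence,*

$$c\,\Psi\le R^*\le CK\,\Psi .$$

*Moreover, Algorithm 2 has $\mathrm{Reg}(T)\le CK\,15^{\log^*T}\,\Psi$, and consequently*

$$\mathrm{Reg}(T)\le CK\,15^{\log^*T}\,R^* .$$

*Proof:* See Appendix B.

For fixed $K$, the theorem determines the minimax regret of each sequence up to constants that do not depend on the geometry, the horizon or the labeling cost. The factor $15^{\log^*T}$ is $o(\log\log\cdots\log T)$ for any fixed number of logarithms.

## VI. PERFORMANCE COMPARISON

### A. Worst-case and best-case arrivals

Suppose that the requests can be covered by $\mathcal N(r)$ sets of diameter at most $r$. A covering set that contains a request with $\rho_t>r$ has fewer than $Kw(r)$ members. Hence

$$|\{t:\rho_t>r\}|\le K\mathcal N(r)w(r).\tag{1}$$

Integrating (1) over $r$ shows that $\Gamma$ is never larger than the usual covering-number bound.

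Take the Hölder model with the sup norm and $L=1$, and let the contexts lie in a cube of volume $v$. Then $\mathcal N(r)\le\max\{1,v(2/r)^{d/\alpha}\}$. Put

$$\varepsilon=\max\Big\{\Big(\frac KT\Big)^{\frac12},\Big(\frac{K\delta}T\Big)^{\frac13},\Big(\frac{Kv}T\Big)^{\frac\alpha{d+2\alpha}},\Big(\frac{K\delta v}T\Big)^{\frac\alpha{d+3\alpha}}\Big\}.$$

For $r\ge2\varepsilon$, the right side of (1) is at most $2T(2\varepsilon/r)^2$. Thus $\Gamma\le6\varepsilon T$.

The worst case of [1] has $v=1$, and its best case has $v\le T^{-d/(3\alpha)}$. Table I gives the resulting exponents. Algorithm 1 attains them without being told which case occurs.

**TABLE I.** Exponent of $T$ in the regret bound

| Arrivals | Bound in [1] | Algorithm 1, $\delta=0$ | Algorithm 1, fixed $\delta>0$ |
|---|---|---|---|
| Worst case | $\frac{d+\alpha}{d+1.5\alpha}$ | $\frac{d+\alpha}{d+2\alpha}$ (known) | $\frac{d+2\alpha}{d+3\alpha}$ |
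| Best case | $\frac23$ | $\frac{2d+3\alpha}{3d+6\alpha}$ | $\frac23$ |

The worst-case exponents of Algorithm 1 are optimal. To see this, let $v=1$ and $T\ge K\max\{1,\delta\}$, and let the contexts be $T^{-1/d}$-separated as in [1]. For $r<\varepsilon/3$,

$$|\mathcal B(t,r)|\le\max\{1,T(3r)^{d/\alpha}\}<Kw(r).$$

Thus $\Gamma\ge\varepsilon T/3$, and Theorem 1(ii) applies.

### B. High-dimensional arrivals

Let each vertex of $\{0,1\}^d$ arrive once, so that $T=2^d$. Take $K=2$, $\delta=0$ and $D(\theta,\theta')=\|\theta-\theta'\|_1/\sqrt{dT}$.

By the Efron–Stein inequality, each mean reward has variance at most $1/(4T)$ over the vertices. The best fixed classifier therefore has regret at most $\sqrt T$. A single copy of Tsallis-INF then gives $R^*\le C\sqrt T$.

On the other hand, for $r=\frac14\sqrt{d/T}$, Hoeffding's inequality gives

$$|\mathcal B(t,r)|\le Te^{-d/8}<32T/d=Kw(r).$$

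Hence $\Gamma\ge\frac14\sqrt{T\log_2T}$. So $\Gamma$, and every covering bound derived from (1), exceeds $R^*$ by a factor of order at least $\sqrt{\log T}$. Algorithm 2 has regret $O(15^{\log^*T}\sqrt T)=o(\Gamma)$ on these sequences.

## VII. CONCLUSIONS

We have replaced regret bounds for two arrival processes by nearly matching upper and lower bounds for every arrival sequence and every labeling cost. Local radii determine the minimax regret in fixed dimension. For a fixed number of classifiers, the sizes of hard sets determine it in every metric space. It remains open whether an absolute constant can replace $K\,15^{\log^*T}$, and whether a dimension-free guarantee is possible in polynomial time.

## APPENDIX A: PROOF OF THEOREM 1

If $\rho_t<1$, then $|\mathcal B(t,\rho_t)|\ge Kw(\rho_t)$, because balls are closed and $w$ is continuous. Since $\mathcal B(t,r)\subseteq\mathcal B(s,r+D(s,t))$ and $w$ is decreasing, we also have $|\rho_s-\rho_t|\le D(s,t)$.

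In both algorithms, the assignment of requests to learners depends only on the contexts. Each learner therefore faces a fixed sequence. Below, $X_l$ denotes the final rejected set.

**Lemma 1.** *Algorithm 1 has $\mathrm{Reg}(T)\le C\sum_lr_l|X_l|$.*

*Proof:* For losses in $[0,1]$, Tsallis-INF has expected regret at most $C\sqrt{Km}$ against each fixed arm after any number $m$ of rounds, without knowing $m$ [23].

Consider a level-$l$ center that serves $n$ requests, and let $f$ be optimal at the center. Conditioning on the label coins and then using Jensen's inequality gives

$$\mathbb E\sum_t\tau^t\big[\mu_{\theta^t}(f)-\mu_{\theta^t}(f^t)\big]\le C\sqrt{Kq_ln},$$

where the sum is over these requests. Each $\tau^t$ is independent of $f^t$, so dividing by $q_l$ bounds the same sum without $\tau^t$. The classifier $f$ loses at most $2r_l$ per request. The center's regret is therefore at most

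$$2r_ln+C\sqrt{Kn/q_l}+\delta q_ln\le Cr_l(n+Kw_l).$$

Level-$l$ centers are more than $r_l$ apart. Their balls of radius $r_l/2$ are disjoint, so there are at most $|X_l|/(Kw_l)$ of them. Together they serve $X_{l+1}\setminus X_l$. The total regret is at most $|X_0|+C\sum_lr_l|X_{l+1}|$. ∎

**Lemma 2.** $\sum_lr_l|X_l|\le24\,\Gamma$.

*Proof:* A set of diameter at most $r_l/2$ contains at most $\lceil Kw_l\rceil\le2Kw_l$ members of $X_l$. Indeed, the $\lceil Kw_l\rceil$-th such member becomes a center, after which no request in the set enters $X_l$.

Give weight $r_l$ to each pair $(y,l)$ with $y\in X_l$. Pairs with $r_l<16\rho_y$ have total weight at most $22\Gamma$.

For any other pair, start at $x=y$. While $\mathcal B(x,\rho_x)$ contains some $z$ with $\rho_z<\rho_x/2$, move to $z$. This stops at a request $x$ with $D(x,y)\le2\rho_y$ and $\rho_x\le\rho_y<1$. Spread the pair's weight evenly over $\mathcal B(x,\rho_x)$. Every recipient $z$ satisfies

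$$D(y,z)\le r_l/4,\qquad \rho_z\le r_l/8,\qquad |\mathcal B(x,\rho_x)|\ge Kw(2\rho_z).$$

At level $l$, a given $z$ receives weight from at most $2Kw_l$ pairs. It therefore receives at most $2r_lw_l/w(2\rho_z)\le8\rho_z^2/r_l$. The sum of these amounts over $r_l\ge8\rho_z$ is at most $2\rho_z$. ∎

**Lemma 3.** *In the Hölder model, there are groups $G\subseteq[T]$, each with a level $l$ and a height $b_G=r_l/(32d^\alpha)$, such that:*

- *the regions $O_G=\{\theta:D(\theta,G)<b_G\}$ are disjoint;*
- *each $O_G$ contains fewer than $Kw_{l+1}$ requests;*
- *$\sum_Gb_G|G|\ge c\,d^{-\alpha}\Gamma$.*

*Proof:* Let $S_l=\{t:r_{l+1}<\rho_t\le r_l\}$. Keep the even levels or the odd levels, whichever carry at least half of $\Gamma$. Since $\rho$ is Lipschitz, $S_l$ is at distance more than $3r_l/16$ from every finer class that is kept.

For a kept level, define $s$ by $Ls^\alpha=r_l/16$. Draw a sequence of independent uniform points from a box containing the norm balls of radius $2s$ around all contexts. Assign each $t\in S_l$ to the first point within norm distance $(1+1/d)s$, and retain $t$ if that distance is at most $s$. Comparing volumes, $t$ is retained with probability $(1+1/d)^{-d}\ge1/e$. Fix an outcome that retains at least $|S_l|/e$ requests, and group them by their assigned point.

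Different groups of this level are more than $s/d$ apart in norm, and hence more than $2b_G$ apart in $D$. Together with the separation between classes, this makes the regions disjoint. Each group has $D$-diameter at most $r_l/8$. Thus, for $t\in G$, the requests in $O_G$ belong to $\mathcal B(t,r_{l+1})$. This ball has fewer than $Kw_{l+1}$ members because $r_{l+1}<\rho_t$. The last claim follows from $\rho_t\le r_l$. ∎

*Proof of Theorem 1:* Lemmas 1 and 2 give (i).

For (ii), we apply the change-of-measure argument of [24] in each region. Choose an independent uniform classifier $f_G$ for each group, and use Bernoulli rewards with means

$$\mu_\theta(f)=\tfrac12+\max_{G:f_G=f}\big(b_G-D(\theta,G)\big)_+ ,$$

where an empty maximum is zero. These means satisfy the Assumption.

Fix an algorithm and a group $G$ of level $l$, and condition on the choices for all other groups. Write $r=r_{l+1}$ and $b=b_G\le r/8$. Put

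$$M=\min\{Kw(r),\,b|G|/\delta\}\le2K/r^2,$$

where the second entry is infinite if $\delta=0$. Let $E_f$ be the event that $f$ is selected on more than half of $G$ and at most $M$ labels are bought in $O_G$. These events are disjoint. If $f_G=f$ and $E_f$ fails, the regret incurred in $O_G$ is at least $b|G|/2$.

Stop the experiment just before a label is revealed that would take the count in $O_G$ above $M$. The stopped history determines each $E_f$. Let $P_f$ be its law when $f_G=f$, and let $P_0$ be its law when all means in $O_G$ equal $1/2$. The chain rule gives

$$\sum_f\mathrm{KL}(P_0\|P_f)\le4b^2M\le K/8 .$$

By Pinsker's and Jensen's inequalities, $K^{-1}\sum_fP_f(E_f)\le1/K+1/4\le3/4$. The expected regret in $O_G$ is thus at least $b|G|/8$. Summing over the groups proves (ii). ∎

## APPENDIX B: PROOF OF THEOREM 2

Lemma 4 records the basic properties of hardness. Lemmas 5–7 show that a batch can be learned at small cost. Lemma 8 is used to combine hard sets that were in the pool at different times. Lemma 9 is the lower bound.

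In Lemmas 4–7, the level is fixed and its subscript is omitted. Two requests are *adjacent* if their distance is at most $r$. Within the set under consideration, $N(A)$ is the closed neighborhood of $A$ in this graph, and $N^j(A)$ is its $j$-fold iterate. We write $N(\chi)=N(A^+\cup A^-)$.

**Lemma 4.**

*(a) The function $h$ is monotone and is subadditive on disjoint sets. Also, $0\le h(H)\le|H|$.*

*(b) Every random pattern on $H$ satisfies $h(H)\ge\mathcal L(\chi)+\mathbb E\,h(H\setminus N(\chi))$. In particular, a union of hard sets at mutual distance more than $r$ is hard.*

*(c) Every set with at most $w$ members is hard.*

*(d) Every random pattern on a batch satisfies $\mathcal L(\chi)\le\mathbb E|N(\chi)|/64$.*

*Proof:* (a) A pattern on a subset is also a pattern on the whole set, and a constant guess costs at most $|H|$. For subadditivity, generate optimal guesses for the two restrictions independently given the pattern. Their errors add, and their joint information about the pattern is at most the sum of the two informations.

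(b) Given $\chi$, draw $\chi'$ from a maximizing law on $H\setminus N(\chi)$. Their union $\tilde\chi$ is a pattern. For any guess $\sigma$ generated from $\tilde\chi$, the errors on $\chi$ and $\chi'$ add, and

$$I(\tilde\chi;\sigma)=I(\chi,\chi';\sigma)=I(\chi;\sigma)+I(\chi';\sigma\mid\chi).$$

This proves the inequality. Taking $\chi$ to be maximizing on one of the separated sets, and using monotonicity, proves the second statement.

(c) Let $\chi$ be $(H,\emptyset)$ or $(\emptyset,H)$ with equal probability. Suppose that a guess has expected error $p|H|$. Reading a uniformly random coordinate predicts a fair bit with error probability $p$, so $I(\chi;\sigma)\ge2(1/2-p)^2$. The cost is at least $|H|\,[p+2(1/2-p)^2]\ge3|H|/8$.

(d) A batch $B$ is not hard, while its proper subsets are. Hence $h(B)-h(B\setminus A)\le|A|/64$ for every $A\subseteq B$. Now apply (b). ∎

Part (d) allows errors on a constant fraction of a batch, and those errors could be expensive. The next two lemmas show that expensive errors can be made rare with little information.

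**Lemma 5.** *Let $A$ be a random subset of a batch $B$, let $k\ge1$ be an integer, and put $p=\mathbb E|N^{9k}(A)|/|B|$. One can generate from $A$ a random set $V\subseteq B$ such that*

$$w\,I(A;V)\le5k\sqrt p\,|B|,\qquad \mathbb E|A\setminus V|+\mathbb E|V\setminus N^{9k}(A)|\le3\cdot4^{-k}|B| .$$

*Proof:* Let $u(x)=(9k-\mathrm{dist}(x,A))_+$, where $\mathrm{dist}$ is the graph distance. Choose a finite-valued message $Z$, generated from $u$, that minimizes

$$\sum_{x\in B}\mathrm{Ent}(u(x)\mid Z)+w\,I(u;Z),$$

where $\mathrm{Ent}$ is Shannon entropy. Up to a constant, this objective is the expectation of a continuous function of the posterior law of $u$. The minimum therefore exists by Carathéodory's theorem.

Compare $Z$ with a constant message. Since $u$ vanishes outside $N^{9k}(A)$, and binary entropy is concave and at most $2\sqrt p$ at $p$, we get

$$w\,I(u;Z)\le\sum_x\mathrm{Ent}(u(x))\le|B|\big(2\sqrt p+p\ln(9k)\big)\le5k\sqrt p\,|B| .$$

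Now condition on a value of $Z$. By minimality, every further message $\sigma$ satisfies

$$\sum_xI(u(x);\sigma)\le w\,I(u;\sigma).\tag{2}$$

Define the posterior quartiles

$$\overline u(x)=\max\{a:\Pr(u(x)\ge a)\ge\tfrac14\},\qquad \underline u(x)=\min\{a:\Pr(u(x)\le a)\ge\tfrac14\}.$$

Like $u$, they change by at most one along an edge.

*Tails.* Let $W_j=\{x:u(x)\ge\overline u(x)+j\}$ for $j\ge1$. Then $N(W_{j+2})\subseteq W_j$ and $\Pr(x\in W_j)<1/4$. Put $W=W_{j+2}$, let $W'$ be an independent copy, and consider the pattern

$$\chi=\big(W\setminus N(W'),\ W'\setminus N(W)\big).$$

Its law is unchanged when its two parts are exchanged. By convexity of mutual information in the channel, it has an optimal guess $\sigma$ for which every $\sigma(x)$ is a uniform sign.

Let $e_x$ be the probability of an error at $x$. Put $p_x=\Pr(x\in W)$ and $\beta_x=\mathbb E[\sigma(x)\mid x\in W]$, with $\beta_x=0$ if $p_x=0$. Since $\Pr(x\in N(W'))<1/4$,

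$$p_x\beta_x\ge\tfrac34p_x-2e_x-\tfrac14p_x .$$

Pinsker's inequality gives

$$I(u(x);\sigma)\ge\tfrac12p_x\beta_x^2\ge p_x\big(\tfrac12\beta_x-\tfrac18\big)\ge\tfrac18p_x-e_x .$$

Sum over $x$ and use (2), the inequality $I(u;\sigma)\le I(\chi;\sigma)$, and Lemma 4(d). This yields

$$\tfrac18\mathbb E|W_{j+2}|\le\mathcal L(\chi)\le\tfrac2{64}\mathbb E|W_j| .$$

Hence $\mathbb E|W_{2k+1}|\le4^{-k}|B|$. By symmetry, the same bound holds for the set where $u\le\underline u-2k-1$.

*Spread.* Let $U_j=\{x:\overline u(x)-\underline u(x)\ge j\}$ for $j\ge1$, so that $N(U_{j+2})\subseteq U_j$. Put

$$A^+=\{x\in U_{j+2}:u(x)\ge\overline u(x)\},\qquad A^-=\{x\in U_{j+2}:u(x)\le\underline u(x)\}.$$

These sets form a pattern. Indeed, equal or adjacent points $x\in A^+$ and $y\in A^-$ would give $\overline u(x)\le\underline u(x)+2$.

Take an optimal guess $\sigma$ with error probabilities $e_x$. For $x\in U_{j+2}$, each event $\{x\in A^\pm\}$ has probability at least $1/4$. The difference $\gamma$ between the two conditional means of $\sigma(x)$ is therefore at least $2-8e_x$. By Pinsker's inequality,

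$$I(u(x);\sigma)\ge\gamma^2/16\ge(2\gamma-1)/16\ge\tfrac18-e_x .$$

As before, $|U_{j+2}|/8\le|U_j|/64$. Hence $|U_{2k+1}|\le4^{-k}|B|$.

The three bounds show that $|u-\overline u|\le4k$ outside a set of expected size at most $3\cdot4^{-k}|B|$. Since $u=9k$ on $A$ and $u=0$ outside $N^{9k}(A)$, the set $V=\{x:\overline u(x)>4k\}$ has the required accuracy. It is a function of $Z$, which gives the information bound. ∎

For $g:B\to\mathbb R$, define the loss $\ell(g,\sigma)=\sum_{x\in B}(-\sigma(x)g(x))_+$.

**Lemma 6.** *Let $g$ be a random function on a batch $B$, with finitely many possible values, that changes by at most one along each edge. One can generate from $g$ a guess $\sigma$ such that*

$$\mathbb E\,\ell(g,\sigma)+w\,I(g;\sigma)\le C|B| .$$

*Proof:* We construct messages $Z_j$, guesses $\sigma_j$ determined by $Z_j$, and numbers $a_j$ such that

$$\mathbb E\,|\{x:-\sigma_j(x)g(x)>a_j\}|\le4^{-j}|B| .\tag{3}$$

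Start with $a_0=0$, a constant message and any guess. At stage $j$, put $k=j+3$, $R=9k$ and $a_{j+1}=a_j+3R$.

*Preliminary guess.* For each sign $s$, define

$$v^s(x)=\max\{a:\Pr(sg(x)\ge a\mid Z_j)\ge2^{-j}\}.$$

These functions change by at most one along an edge. Call $x$ *doubtful* if $v^{-\sigma_j(x)}(x)>a_j$. Such a point has conditional probability at least $2^{-j}$ of being counted in (3). The expected number of doubtful points is thus at most $2^{-j}|B|$.

At doubtful points, let $\tilde\sigma(x)$ be a sign $s$ maximizing $v^s(x)$. Elsewhere, let $\tilde\sigma(x)=\sigma_j(x)$. In both cases,

$$v^{-\tilde\sigma(x)}(x)\le\max\{a_j,\,v^{\tilde\sigma(x)}(x)\}.\tag{4}$$

*Large errors have small neighborhoods.* Let $A^s=\{x:\tilde\sigma(x)=-s,\ sg(x)>a_{j+1}\}$. By (4), every $y\in N^R(A^s)$ satisfies

$$sg(y)>a_j+2R,\qquad v^s(y)\le\max\{a_j+R,\ v^{-s}(y)+2R\}.$$

If $v^s(y)\le a_j+2R$, then $sg(y)>v^s(y)$, an event of conditional probability less than $2^{-j}$. Otherwise, both $v^s(y)$ and $v^{-s}(y)$ exceed $a_j$, so $y$ is doubtful. Therefore

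$$\mathbb E|N^R(A^s)|\le2^{1-j}|B| .$$

*Correction.* Conditionally on $Z_j$, apply Lemma 5 to $A^+$ and to $A^-$, using independent randomness. Let $V^+,V^-$ be the resulting sets, and put $Z_{j+1}=(Z_j,V^+,V^-)$. By Jensen's inequality,

$$w\,I(g;Z_{j+1}\mid Z_j)\le10(j+3)\,2^{(1-j)/2}|B| .\tag{5}$$

Set $\sigma_{j+1}=s$ on $V^s\setminus V^{-s}$ for each sign $s$, and set $\sigma_{j+1}=\tilde\sigma$ elsewhere.

Call a point exceptional if it lies in $A^s\setminus V^s$ or in $V^s\setminus N^R(A^s)$ for some $s$. The expected number of such points is at most $6\cdot4^{-k}|B|\le4^{-j-1}|B|$. A nonexceptional point of $V^s$ has $sg>0$, so it lies outside $V^{-s}$ and receives the correct sign. A nonexceptional point outside $V^+\cup V^-$ lies outside $A^+\cup A^-$. This proves (3) for $j+1$.

*Total cost.* The guesses $\sigma_j$ and $\sigma_{j+1}$ differ only at doubtful points and in $V^+\cup V^-$. The expected number of these points is at most $6\cdot2^{-j}|B|$. Stop at an index $J$ for which $a_J$ bounds all possible values of $|g|$, and put $\sigma=\sigma_J$. For $j<J$,

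$$\mathbb E\,|\{x:-\sigma(x)g(x)>a_j\}|\le\Big(4^{-j}+\sum_{i\ge j}6\cdot2^{-i}\Big)|B|\le13\cdot2^{-j}|B| .$$

Since $a_{j+1}-a_j=27(j+3)$, integrating this tail bound gives $\mathbb E\,\ell(g,\sigma)\le C|B|$. Summing (5) bounds the information. ∎

**Lemma 7.** *Each batch $B$ has a learner with the following guarantee. Suppose that a fixed sequence of requests is assigned to members of $B$, at most eight to each, and that every request is within distance $\kappa r$ of its server. Then the regret on these requests is at most $C(K+\kappa)\,r|B|$.*

*Proof:* *The prior.* Put $\lambda=rw$. For a distribution $Q$ on guesses and a 2-Lipschitz function $g:B\to[-1,1]$, the Gibbs variational formula gives

$$\Phi(Q,g):=-\lambda\ln\sum_\sigma Q(\sigma)e^{-\ell(g,\sigma)/\lambda}=\min_P\big\{\mathbb E_{\sigma\sim P}\,\ell(g,\sigma)+\lambda\,\mathrm{KL}(P\|Q)\big\}.$$

Given a finitely supported law of $g$, apply Lemma 6 to $g/(2r)$, and let $Q$ be the law of the resulting guess. Then $\mathbb E\,\Phi(Q,g)\le Cr|B|$. This expectation is linear in the law of $g$, and it is convex and continuous in $Q$ on a compact simplex. By Sion's minimax theorem, a single $Q$ satisfies $\Phi(Q,g)\le Cr|B|$ for all $g$. This $Q$ does not depend on the rewards.

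*The experts.* Number the classifiers $1,\dots,K$. An expert is a tuple of guesses $(\sigma_1,\dots,\sigma_{K-1})$. At server $x$, it selects the first $f$ with $\sigma_f(x)=+1$, or $K$ if there is none.

The functions $g_f=\mu(f)-\max_{f'>f}\mu(f')$ are 2-Lipschitz. By telescoping, selecting $f$ loses $\sum_{i<f}(g_i)_++(-g_f)_+$, where the last term is absent for $f=K$. An expert's regret on the $n\le8|B|$ assigned requests is thus at most

$$8\sum_{f<K}\ell(g_f,\sigma_f)+2\kappa rn .$$

*The learner.* Run exponential weights on the experts, with prior $Q^{\otimes(K-1)}$ and learning rate $1/\lambda=rq$. Let $p_t$ be the induced distribution on classifiers. Draw $f^t\sim p_t$ and independently buy the label with probability $q$. Use the unbiased loss estimates

$$\hat\ell_t(f)=\frac{\tau^t\,\mathbf 1\{f^t=f\}\,(1-\text{observed reward})}{q\,p_t(f)} .$$

For nonnegative losses, the exponential-weights inequality underlying EXP4 bounds the estimated regret against any distribution $P$ on experts by

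$$\lambda\,\mathrm{KL}(P\|Q^{\otimes(K-1)})+\frac1{2\lambda}\sum_t\sum_fp_t(f)\hat\ell_t(f)^2 .$$

The second term has expectation at most $Kn/(2\lambda q)=Krn/2$. The expected label cost is at most $rn$. Take $P$ to be the product of the minimizers defining $\Phi(Q,g_f)$. The total regret is then at most

$$8\sum_{f<K}\Phi(Q,g_f)+(2\kappa+K/2+1)\,rn\le C(K+\kappa)\,r|B| .\qquad∎$$

**Lemma 8.** *Let each vertex $y$ of a finite graph on $Y$ carry a nonempty integer interval $I_y\subseteq[T_i]$. Suppose that the intervals of any two vertices at graph distance at most $5^i$ intersect. Then there are a set $Y'\subseteq Y$ with $|Y'|\ge3^{-i-1}|Y|$ and points $t(y)\in I_y$, for $y\in Y'$, such that adjacent vertices of $Y'$ receive the same point.*

*Proof:* For $i=0$, choose the point of $\{1,2,3\}$ that belongs to the most intervals.

Assume the claim for $i$, and consider an instance for $i+1$. Put $m=5^i$. For $j\le2m$, let $J_y^j$ be the intersection of the intervals of all vertices within distance $j$ of $y$. Pairwise intersecting intervals have a common point, and $4m+1\le5^{i+1}$. Hence every $J_y^j$ is nonempty, and $J_y^{2m}\cap J_z^{2m}\ne\emptyset$ for adjacent $y,z$.

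For an interval $J\subseteq[T_{i+1}]$, let $\nu(J)$ be the largest $e$ such that $J$ contains a multiple of $2^e$. Then $0\le\nu(J)\le T_i-1$. Define

$$I'_y=[\nu(J_y^{2m}),\,\nu(I_y)].$$

If $y,z$ are within distance $m$, then $J_z^{2m}\subseteq J_y^m\subseteq I_z$, so $\nu(J_y^m)\in I'_y\cap I'_z$. After a shift by one, the induction hypothesis applies to the intervals $I'_y$. It retains at least $3^{-i-1}|Y|$ vertices and gives values $e(y)\in I'_y$ that agree on adjacent retained vertices.

Let $y$ be retained, and write $e=e(y)$. The interval $J_y^{2m}$ lies strictly between consecutive multiples $a$ and $a+2^{e+1}$ of $2^{e+1}$. Adjacent retained vertices have the same $a$, since their intervals $J^{2m}$ intersect. The interval $I_y$ contains both $J_y^{2m}$ and a multiple of $2^e$. It therefore contains $a+b2^e$ for some $b\in\{0,1,2\}$. Keep the vertices with the most frequent value of $b$, and set $t(y)=a+b2^e$. ∎

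**Lemma 9.** $R^*\ge c\,\Psi$.

*Proof:* Let $\psi_l=\max_{H\subseteq[T]}\{h_l(H)-|H|/128\}$, and let $H_l$ attain the maximum. Then $n_l/128\le\psi_l\le T$. In this proof, $N_l(A)$ denotes the set of all requests within distance $r_l/4$ of $A$.

*Step 1: sets with few nearby requests.* Choose $A_l\subseteq H_l$ maximizing $16|A|-|N_l(A)|$, and put $U=H_l\setminus A_l$. Comparison with the empty set gives

$$|N_l(A_l)|\le16|A_l| .\tag{6}$$

Comparison with $A_l\cup U'$ gives $|N_l(U')|\ge16|U'|$ for every $U'\subseteq U$. By Hall's theorem, each member of $U$ can be given 16 requests within distance $r_l/4$, with no request used twice. Let $\tilde U$ be the set of these copies.

Copying a level-$l$ pattern on $U$ produces a level-$(l+1)$ pattern on $\tilde U$. From a guess on $\tilde U$, obtain a guess on $U$ by reading a uniformly random copy of each point. This divides the expected error by 16 and does not increase the information. Since $w_{l+1}\ge16w_l$, we get $h_{l+1}(\tilde U)\ge16h_l(U)$. As $|\tilde U|=16|U|$, it follows that

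$$h_l(U)-|U|/128\le\psi_{l+1}/16 .$$

Put $\phi_l=h_l(A_l)-|A_l|/128$. Subadditivity gives $\psi_l\le\phi_l+\psi_{l+1}/16$. Multiplying by $r_l=4r_{l+1}$ and summing yields

$$\sum_lr_l\phi_l\ge\tfrac34\sum_lr_l\psi_l\ge c\,\Psi .$$

*Step 2: separation of levels.* Choose a residue class $\Lambda$ modulo 7 that carries at least one seventh of $\sum_lr_l\phi_l$. For $l\in\Lambda$, put

$$A'_l=A_l\setminus\bigcup_{j\in\Lambda,\ j<l}N_j(A_j).$$

By (6),

$$\sum_{l\in\Lambda}r_l|A_l\setminus A'_l|\le\frac{16}{4^7-1}\sum_{l\in\Lambda}r_l|A_l|\le\frac1{256}\sum_{l\in\Lambda}r_l|A_l| .$$

Lemma 4(a) gives $h_l(A'_l)\ge h_l(A_l)-|A_l\setminus A'_l|$. Therefore

$$\sum_{l\in\Lambda}r_l\big[h_l(A'_l)-|A_l|/256\big]\ge c\,\Psi .\tag{7}$$

For $j<l$ in $\Lambda$, the sets $A'_j$ and $A'_l$ are more than $r_j/4$ apart. Thus the regions $O_l=\{\theta:D(\theta,A'_l)<r_l/8\}$ are disjoint, and only finitely many are nonempty.

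*Step 3: the rewards.* Independently for each $l\in\Lambda$, draw $\chi_l=(A_l^+,A_l^-)$ from a law attaining $h_l(A'_l)$. Use Bernoulli rewards. Two classifiers $f_+,f_-$ have means

$$\mu_\theta(f_\pm)=\tfrac12+\tfrac1{16}\max_{l\in\Lambda}\big(r_l/8-D(\theta,A_l^\pm)\big)_+ ,$$

and all others have mean $1/2$. The Assumption holds. On $A_l^\pm$, the classifier $f_\pm$ exceeds every other by $b_l=r_l/128$.

Fix any algorithm. Let $M_l\le16|A_l|$ be the expected number of labels it buys in $O_l$. For $x\in A'_l$, put $\sigma_l(x)=+1$ exactly when it selects $f_+$. Each error of this guess costs $b_l$.

Condition on the other patterns, which are independent of $\chi_l$. Compare the law of the history with its law when all means in $O_l$ equal $1/2$. The expected divergence between these laws bounds $I(\chi_l;\sigma_l)$. By the chain rule and the inequality $\mathrm{KL}(\mathrm{Ber}(\frac12+b)\,\|\,\mathrm{Ber}(\frac12))\le4b^2$,

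$$w_l\,I(\chi_l;\sigma_l)\le4b_l^2w_lM_l=\frac{(1+\delta/r_l)M_l}{4096}.$$

By the definition of $h_l$, the expected regret incurred in $O_l$ is at least

$$b_l\Big[h_l(A'_l)-\frac{(1+\delta/r_l)M_l}{4096}\Big]+\delta M_l\ \ge\ b_l\Big[h_l(A'_l)-\frac{|A_l|}{256}\Big].$$

Summing over $l\in\Lambda$ and applying (7) completes the proof. ∎

*Proof of Theorem 2:* Lemma 9 gives the lower bound. It remains to prove the two upper bounds.

(1) *Known sequence.* Choose $m$ with $w_m\ge T$ and put $X_m=[T]$. This set is hard at level $m$ by Lemma 4(c). For $l=m-1,\dots,0$, remove level-$l$ batches from $X_{l+1}$ until the remainder $X_l$ is hard at level $l$. Let every removed request be its own server. On $X_0$, select any classifier and buy no labels. Since $|X_l|\le n_l$, Lemma 7 gives

$$R^*\le|X_0|+CK\sum_{l<m}r_l|X_{l+1}|\le CK\,\Psi .$$

(2) *Algorithm 2.* Consider the part of epoch $i$ that lies within the horizon, and number its slots from 1. Let $X_l$ contain the requests ever added to the level-$l$ pool. Let $Y_l\subseteq X_l$ contain those that are not closed level-$l$ servers at the end.

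Level $l$ serves $X_{l+1}\setminus X_l$, and each closed server has served eight requests. Hence $|X_l|\le|Y_l|+|X_{l+1}|/8$. Multiplying by $r_l$ and summing gives

$$\sum_lr_l|X_l|\le2\sum_lr_l|Y_l| .\tag{8}$$

For $y\in Y_l$, let $I_y$ run from slot $y$ to the slot in which $y$ leaves the pool, or to the last slot if it never leaves. Suppose that $y<z$ belong to $Y_l$ and $D(y,z)\le5^ir_l$. Then $z\in I_y$, since otherwise $y$ would have been an open server when $z$ arrived, and $z$ would not have entered the pool. Thus Lemma 8 applies to the graph on $Y_l$ that joins requests at distance at most $r_l$.

The resulting classes $\{y\in Y':t(y)=t\}$ are at mutual distance more than $r_l$. Apart from request $t$ itself, the class indexed by $t$ was contained in the pool at the start of slot $t$. All subsets of that pool were hard, and singletons are hard by Lemma 4(c). So each class contains a hard subset of at least half its size. By Lemma 4(b), the union of these subsets is hard. Therefore

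$$|Y_l|\le2\cdot3^{i+1}n_l .\tag{9}$$

The level-$l$ batches are disjoint subsets of $X_l$. By Lemma 7 with $\kappa=5^i$, followed by (8) and (9), the regret of the epoch is at most

$$|X_0|+C(K+5^i)\sum_lr_l|X_l|\le CK\,15^i\,\Psi .$$

By induction, $T_{i-1}$ exceeds a tower of $i$ twos. An epoch $i\ge1$ is reached only if $T>T_{i-1}$, and hence only if $i\le\log^*T$. Summing over the epochs gives $\mathrm{Reg}(T)\le CK\,15^{\log^*T}\Psi$. The comparison with $R^*$ follows from Lemma 9. ∎
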